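# The Exponential Price of Optimal Estimation with the Nested Banding Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** The banded Kronecker sparse (BKS) estimator of Liang, Ma and Ma bands each row of a temporal Cholesky factor with an unweighted nested group lasso. We study how far the guarantees for this step can be improved when the data are normal and the precision matrix of the variables is known or estimated with negligible error. Let $N$ be the number of subjects times the number of variables, and let $d$ be the bandwidth. If $d=o(N)$, a tuning parameter of order $(Nd)^{-1/2}$ gives squared row error $O_p(d/N)$, however many time points there are. The price is an exponentially wide band. Suppose that $d\to\infty$, $d^2=o(N)$, the row has length at least $d^2$, and its signal is detectable at lag $d$ and not concentrated near the diagonal. Then every tuning parameter with error $O(d/N)$, even one chosen from the data, selects at least half of the row or at least $\exp(cd)$ lags. In an explicit example, the best tuning of order $(Nd)^{-1/2}$ has error $\{2+o_p(1)\}d/N$ and selects $\exp[\{\pi^2/12+o_p(1)\}d]$ lags. The exponent comes from a sharp Gaussian small ball theorem for the dual norm of the penalty.

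*Key words and phrases:* Adaptive banding; Cholesky factor; Hierarchical group lasso; Lower bound; Small ball probability.

## 1. Introduction

Multivariate longitudinal data record $K$ variables at $J$ time points on each of $n$ subjects. Liang, Ma and Ma, hereafter LMM, model the precision matrix of such data as the Kronecker product of a banded temporal factor and a sparse variable factor. Their BKS estimator learns a bandwidth for each row of the temporal Cholesky factor through a nested group lasso (Zhao et al., 2009). For normal data, they state a squared row error of order $\log J/N$, where $N=nK$. They also state a bandwidth recovery result. Both statements assume bounded bandwidths. On the basis of simulations, they recommend the penalty without weights.

Earlier theory points the other way. Bien et al. (2016) and Yan and Bien (2017) observe that the unweighted penalty shrinks distant lags too heavily, and they turn to weighted or latent versions. Yu and Bien (2017) introduced the row estimator used in BKS. They also found the unweighted version effective in practice, but their recovery theorem concerns quadratically decaying weights. Under an irrepresentable condition, their entrywise bound gives squared row error of order $d\log J/N$ at best. The tuning parameters in the analyses of LMM and of Yu and Bien lie above the noise level $N^{-1/2}$.

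Two other lines of work are relevant. Haris et al. (2019) obtain rates without logarithms for nested penalties over smoothness classes in nonparametric regression. For the lasso, tuning for prediction can prevent exact selection (Leng et al., 2006; Meinshausen and Bühlmann, 2006), and Nicholson et al. (2020) note the same tendency in hierarchical lag selection. To our knowledge, no published result determines the bandwidth that the unweighted penalty selects below the noise level, or how it trades against the error.

We answer both questions for normal data, when the variable factor is known or estimated accurately enough. Write the tuning parameter as $2\lambda N^{-1/2}$. For $d+\lambda^{-2}=o(N)$, we bound the squared row error by a multiple of $(\lambda^2d^2+\lambda^{-2})/N$. The choice $\lambda\asymp d^{-1/2}$ therefore attains the order $d/N$ of an oracle that knows the bandwidth. However, when $\lambda$ is small, a row is cut off only after a rare run of small scores. We show that such a run has probability
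$$\exp[-\{\pi^2/24+o(1)\}/\lambda^2].$$
This leads to a lower bound on the selected bandwidth in terms of the error, for long rows with a growing bandwidth and sufficient signal at distant lags. The bound holds for all tuning parameters at once, and an example shows that its constant cannot be increased.

Section 2 describes the estimator and states the small ball theorem. Section 3 gives the statistical results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Model and Estimation

### 2.1 Model setup

Let $Y_1,\ldots,Y_n$ be independent $K\times J$ matrices with $\mathrm{vec}(Y_i)\sim N(0,R\otimes W)$. Write $R^{-1}=L^{\mathrm T}L$, where $L$ is lower triangular with positive diagonal. Let $L_j\in\mathbb R^j$ hold the first $j$ entries of row $j$. Its bandwidth $d_j$ is the largest $k\ge0$ with $L_{j,j-k}\ne0$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. For $u\in\mathbb R^q$, the nested norm is
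$$p(u)=\sum_{k=1}^q\|u_{k:q}\|.$$

### 2.2 Estimation

Let $V$ be a positive definite estimate of $W^{-1}$. The banding step of BKS, equation (2.5) of LMM, is
$$\widehat L_j=\underset{x\in\mathbb R^j,\ x_j>0}{\operatorname{argmin}}\Big\{-2\log x_j+\frac1N\sum_{i=1}^n\|V^{1/2}(Y_i)_{\cdot,1:j}\,x\|^2+\lambda_2\,p(x_{j-1},\ldots,x_1)\Big\}.\tag{2.1}$$
We set
$$\lambda=\lambda_2N^{1/2}/2,\qquad \delta(V)=\|W^{1/2}VW^{1/2}-I\|.$$
The minimizer is unique for every $\lambda>0$ (Lemma 3). Its bandwidth $\widehat d_j$ is therefore well defined, even when it exceeds $N$.

Replacing $(V,\lambda)$ by $(cV,c^{1/2}\lambda)$ only divides $\widehat L_j$ by $c^{1/2}$, so $V$ may be rescaled before $\delta(V)$ is measured. When $K=1$, we may thus take $V=W^{-1}$, and (2.1) is the unweighted estimator of Yu and Bien (2017).

The zeros of $\widehat L_j$ are governed by the dual unit ball of $p$,
$$\mathcal B_q=\Big\{\sum_{k=1}^qa^{(k)}:\ a^{(k)}\in\mathbb R^q,\ \|a^{(k)}\|\le1,\ a^{(k)}_l=0\text{ for }l<k\Big\}.$$
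For $\xi\sim N(0,I_q)$, write $\psi_q(\lambda)=\mathrm{pr}(\xi\in\lambda\mathcal B_q)$.

**Theorem 1.** *Let $\lambda\to0$ and $q\lambda^2\to\infty$. Then*

*(a) $\lambda^2\log\psi_q(\lambda)\to-\pi^2/24$;*

*(b) $2\lambda\,\mathrm{dist}(\xi,\lambda\mathcal B_q)\to1$ in probability.*

Part (a) determines the selected bandwidth. Part (b) determines how much the falsely selected lags add to the error.

## 3. Statistical Properties

Limits are taken as $N\to\infty$, and all dimensions and parameters may depend on $N$. Let $\underline\sigma$ and $\bar\sigma$ be the extreme eigenvalues of $R$, and put $\kappa=\bar\sigma/\underline\sigma$. We use two conditions.

(C1) The model of Section 2.1 holds, and $\tau^{-1}\le\underline\sigma\le\bar\sigma\le\tau$ for a constant $\tau$.

(C2) $V=W^{-1}$, the leading $(j-1)\times(j-1)$ block of $R$ is the identity, and $\|R-I\|\to0$.

Condition (C2) describes a row with an uncorrelated past and small coefficients. We use it only to obtain exact constants. The lower bounds in Theorems 3(a) and 4 do not need it.

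Let $d\ge1$ bound the bandwidths of the rows considered, and put
$$\rho=\lambda^2d^2+\lambda^{-2}.$$
When $d=d_j$, define
$$\beta^*_k=L_{j,j-k},\qquad s=\sum_{k=1}^d\frac{(0,\ldots,0,\beta_k^*,\ldots,\beta_d^*)^{\mathrm T}}{\|\beta^*_{k:d}\|},\qquad\gamma=\|s\|\le d.$$
The vector $s\in\mathbb R^d$ is the gradient of the penalty within the true band. It depends on the shape of the row but not on its scale.

### 3.1 Estimation error

**Theorem 2.** *Assume (C1). Let $\lambda$ be nonrandom with $d+\lambda^{-2}=o(N)$. Let $V$, which may depend on the data, satisfy $\mathrm{pr}\{N\delta(V)^2\le1\}\to1$.*

*(a) For any $j$ and $J$, we have $N\|\widehat L_j-L_j\|^2=O_p(\rho)$. If also $(d+\lambda^{-2})\log J=o(N)$, then $N\|\widehat L-L\|_F^2=O_p(J\rho)$.*

*(b) Suppose in addition that (C2) holds, $d=d_j\to\infty$, $\lambda\to0$, $\lambda^2(j-d)\to\infty$ and $\lambda d=o(N^{1/2}|L_{j,j-d}|)$. Then*
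$$N\|\widehat L_j-L_j\|^2=d+\lambda^2\gamma^2+\frac1{4\lambda^2}+o_p(\rho).$$

With $\lambda\asymp d^{-1/2}$, part (a) gives squared row error $O_p(d/N)$. For an accurate $V$, this removes both the logarithm and the bounded bandwidth from the rate of LMM. It needs neither weights nor an irrepresentable condition.

### 3.2 The selected bandwidth

**Theorem 3.** *Assume (C1) and $V=W^{-1}$. Let $\lambda\to0$ be nonrandom with $\rho=o(N)$, and fix $\eta\in(0,1)$. With probability tending to one:*

*(a) $\displaystyle\widehat d_j\ge\min\Big[j-1,\ \exp\Big\{(1-\eta)\frac{\pi^2\underline\sigma}{24\lambda^2}\Big\}\Big]$;*

*(b) under (C2), $\displaystyle\widehat d_j\le d_j+\exp\Big\{(1+\eta)\frac{\pi^2}{24\lambda^2}\Big\}$.*

**Remark 1.** Theorem 3 locates the point at which banding begins. Assume (C1) and (C2), with $d$ bounded, $j\to\infty$ and $\log j=o(N)$. For fixed $t>0$, take
$$\lambda_2=t\pi(6N\log j)^{-1/2}.$$
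If $t<1$, then with probability tending to one the estimated row has no zeros. If $t>1$, then $\widehat d_j=j^{1/t^2+o_p(1)}$. Lemma 1 of LMM obtains zeros with $\lambda_2$ of order $\{\log(KJ)/n\}^{1/2}$. At the sharp threshold, the logarithm is in the denominator.

### 3.3 A lower bound for every tuning parameter

We now measure the error by
$$\Delta_j=N(\widehat L_j-L_j)^{\mathrm T}R_{1:j,1:j}(\widehat L_j-L_j),$$
which is within a factor $\tau$ of $N\|\widehat L_j-L_j\|^2$.

**Theorem 4.** *Assume (C1), $d=d_j\to\infty$, $d^2=o(N)$, $j\ge d^2$ and $\liminf\gamma/d>0$. Let nonrandom $B$ and $\delta_N$ satisfy*
$$d\le B=o(d^2/\log d),\qquad B=o(NL_{j,j-d}^2),\qquad Nd\,\delta_N^2\to0.$$
*Fix $\eta\in(0,1)$. With probability tending to one, simultaneously for all $\lambda>0$ and all $V$ with $\delta(V)\le\delta_N$,*
$$\Delta_j\le B\quad\Longrightarrow\quad\widehat d_j\ge\min\Big[\frac j2,\ \exp\Big\{(1-\eta)\frac{\pi^2\gamma^2}{24\kappa B}\Big\}\Big].$$

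Taking $B$ to be a multiple of $d$ shows that the oracle rate forces $\widehat d_j\ge\min\{j/2,\exp(cd)\}$ for some $c>0$. Because the statement is simultaneous, it covers cross-validation and even tuning that uses the true $L$.

**Remark 2.** The matrix $V$ may be computed from the same data. Theorem 4 therefore applies to any BKS iterate or fixed point whose variable factor has the stated accuracy. For example, it suffices that $\|W\|=O(1)$, that $\|V-W^{-1}\|_F^2=O_p\{K\log(2K)/(nJ)\}$, and that $dK^2\log(2K)=o(J)$. This is a regime of long series. The accuracy of $V$ is an assumption here, and we do not prove it for the BKS iteration.

## 4. Examples

In Cases 1 and 2, $L$ equals the identity except for the off-diagonal entries of its last row, and $j=J$. We let $d\to\infty$ and $\log J/d\to\infty$. We scale the row so that $\|\beta^*_{1:d}\|\to0$ and $N(\beta_d^*)^2/d^2\to\infty$. With $V=W^{-1}$, conditions (C1) and (C2) hold.

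**Case 1: one seasonal lag.** Only $\beta_d^*$ is nonzero off the diagonal, so $\gamma=d$. For $\lambda^2=t/d$ with $t$ fixed, Theorems 2 and 3 give, in probability,
$$\frac{N\|\widehat L_j-L_j\|^2}{d}\to1+t+\frac1{4t},\qquad\frac{\log\widehat d_j}{d}\to\frac{\pi^2}{24t}.$$
The error is smallest at $t=1/2$, where it is twice the oracle error. The selected bandwidth is then $\exp[\{\pi^2/12+o_p(1)\}d]$.

**Case 2: linear decay.** Let $\beta_k^*$ be proportional to $d+1-k$ for $1\le k\le d$, which is the shape in the first simulation design of LMM. Then
$$\gamma^2=\sum_{k,l=1}^d\frac{\|\beta^*_{\max(k,l):d}\|}{\|\beta^*_{\min(k,l):d}\|}\sim2\sum_{1\le i\le h\le d}(i/h)^{3/2}\sim\frac{2d^2}5.$$
The leading error is smallest at $\lambda^2=1/(2\gamma)$. There it equals $(d+\gamma)/N\approx1.63\,d/N$, while $\log\widehat d_j\sim\pi^2\gamma/12\approx0.52\,d$.

Either case shows that the constant in Theorem 4 is sharp. Let $B/d\to\infty$ with $B=o(d^2/\log d)$, and take $\lambda^2=(1-\eta)B/\gamma^2$. By Theorems 2(b) and 3(b), with probability tending to one,
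$$\Delta_j\le B,\qquad\widehat d_j\le d+\exp\Big(\frac{1+\eta}{1-\eta}\cdot\frac{\pi^2\gamma^2}{24B}\Big).$$
Here $\kappa\to1$, and the exponential term dominates $d$.

**Case 3: a seasonal autoregression.** Let $L$ have unit diagonal, $L_{j,j-d}=1/2$ for all $j>d$, and zeros elsewhere. Then $\kappa\le9$ and $\gamma=d$. If $d\to\infty$ and $d^2=o(N)$, Theorem 4 applies to each row $j\ge d^2$.

## 5. Conclusions

For normal data and an accurate variable factor, the unweighted nested penalty attains the oracle order of error at growing bandwidths. This supports the preference of LMM for it as an estimator. Under the conditions of Theorem 4, however, no tuning gives both that accuracy and a useful bandwidth estimate. The lower bound concerns this penalty, and does not rule out other procedures such as selection followed by refitting. We have not determined the exact exponent for a strongly correlated past, or for non-normal data.

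## Supplementary Materials

Write $c_*=\pi^2/24$. The constants $c,C>0$ may change from line to line and depend only on the fixed constants in the assumptions.

### S1. Proof of Theorem 1

The set $\mathcal B_q$ is symmetric and convex. It contains the Euclidean unit ball and lies in the ball of radius $q$. Its projection onto the first $i$ coordinates is $\mathcal B_i$. Hence $\psi_q(\lambda)$ is nonincreasing in $q$, and $\psi_q(\lambda)\le(q\lambda)^q$.

Given $z_1,z_2,\ldots$ and $b_0\ge0$, define a *reserve* $b_k\ge0$ by
$$b_k^2=(b_{k-1}+\lambda)^2-z_k^2.\tag{S1}$$
The reserve is *ruined* at the first $k$ for which the right side is negative. The next lemma reverses the one-pass proximal algorithm of Jenatton, Mairal, Obozinski and Bach (2011).

**Lemma 1.** *(i) We have $\mathrm{dist}(z_{1:q},\lambda\mathcal B_q)\le b_0$ if and only if the reserve survives $q$ steps.*

*(ii) Let $\lambda b_0\ge a'\ge a\ge0$, and put $S_k=\sum_{i\le k}(2a-z_i^2)$. If $a'^2+\lambda^2S_k\ge a^2$ for all $k\le q$, then the reserve survives $q$ steps and $(\lambda b_q)^2\ge a'^2+\lambda^2S_q$.*

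*Proof.* The set $\mathcal B_q$ is the sum of the Euclidean unit ball and $\{0\}\times\mathcal B_{q-1}$. Thus $D_k=\mathrm{dist}(z_{k:q},\lambda\mathcal B_{q-k+1})$ satisfies
$$D_k=\{(z_k^2+D_{k+1}^2)^{1/2}-\lambda\}_+,\qquad D_{q+1}=0.$$
So $D_k\le b_{k-1}$ if and only if step $k$ is survived and $D_{k+1}\le b_k$. This proves (i). Part (ii) follows by induction from
$$(\lambda b_k)^2=(\lambda b_{k-1})^2+\lambda^2(2\lambda b_{k-1}+\lambda^2-z_k^2).\tag{S2}$$
∎

In the rest of this section the reserve is driven by independent standard normal variables $\xi_k$. Put $f(v)=\log(1+1/v)$. Integration by parts and the substitution $x=1/(1+v)$ give
$$\int_0^\infty f(v)^2\,dv=2\int_0^\infty\frac{f(v)}{1+v}\,dv=-2\int_0^1\frac{\log(1-x)}x\,dx=\frac{\pi^2}3.\tag{S3}$$

**Lemma 2.** *Fix $\eta>0$. For small $\lambda$ there is an integer $H=O(\lambda^{-2})$ such that the reserve started at zero survives $H$ steps and has $\lambda b_H\ge2$ with probability at least $\exp\{-(1+\eta)c_*/\lambda^2\}$. Uniformly over $\lambda b_0\ge2$, the reserve is never ruined with probability $1-o(1)$.*

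*Proof.* The walk $\sum_{i\le k}(2-\xi_i^2)$ has positive drift, so its infimum is finite almost surely. The second claim follows from Lemma 1(ii) with $a=1$ and $a'=2$.

For the first claim, let $a(v)=vf(v)/2$, which increases from $0$ to $1/2$. Fix $0<v_0<\cdots<v_\ell$. Put $a_i=a(v_i)$ for $i\le\ell$, and $a_{\ell+1}=2$. We raise $\lambda b_k$ through these levels using disjoint blocks of variables.

*Reaching $a_0$.* Let $h=\lceil2a_0/\lambda^2\rceil$, and require $\xi_k^2\le k\lambda^2/2$ for $k\le h$. Induction in (S1) gives $b_k\ge k\lambda/2$, so $\lambda b_h\ge a_0$. For small $\lambda$, this event has probability at least
$$\prod_{k\le h}c\lambda k^{1/2}\ge\exp\{-Ca_0\log(1/a_0)/\lambda^2\}.$$

*From $a_i$ to $a_{i+1}$.* Put
$$t_i=\frac{v_i}{1+v_i}<2a_i,\qquad h_i=\Big\lceil\frac{a_{i+1}^2-a_i^2}{\lambda^2(2a_i-t_i)}\Big\rceil.$$
On the next $h_i$ variables, require that $\sum\xi_k^2\le h_it_i$ and that all partial sums of $2a_i-\xi_k^2$ be nonnegative. By Lemma 1(ii), this raises the level to at least $a_{i+1}$.

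A finite sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. By exchangeability and Cramér's theorem, the required event therefore has probability at least
$$h_i^{-1}\mathrm{pr}(\chi^2_{h_i}\le h_it_i)=\exp[-h_i\{(t_i-1-\log t_i)/2+o(1)\}].$$
Since $t_i-1-\log t_i=f(v_i)-(1+v_i)^{-1}=(2a_i-t_i)/v_i$, this equals
$$\exp\Big[-\lambda^{-2}\Big\{\frac{a_{i+1}^2-a_i^2}{2v_i}+o(1)\Big\}\Big].$$

*Total cost.* The term $i=\ell$ in braces is at most $2/v_\ell+o(1)$. As the partition is refined, the sum of $(a_{i+1}^2-a_i^2)/(2v_i)$ over $i<\ell$ tends to
$$\int_{v_0}^{v_\ell}\frac{d\{a(v)^2\}}{2v}\le\frac14\int_0^\infty f(v)\Big\{f(v)-\frac1{1+v}\Big\}dv=c_*,$$
by (S3). Choose $v_0$ small, $v_\ell$ large and the partition fine. ∎

*Proof of Theorem 1(a).* Lemmas 1(i) and 2 give $\liminf\lambda^2\log\psi_q(\lambda)\ge-c_*$.

For the reverse inequality, we enclose $\lambda\mathcal B_q$ in an ellipsoid. Set $v_0=0$, and choose $v_k=v_{k-1}+y_k$ with $y_k>0$ and $y_kf(v_k)=2\lambda^2$. This is possible by continuity when $2\lambda^2<1$.

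Let $z\in\lambda\mathcal B_q$, so that the reserve started at zero survives. By the Cauchy–Schwarz inequality, with $b_0^2/v_0$ read as zero,
$$\frac{z_k^2+b_k^2}{v_k}=\frac{(b_{k-1}+\lambda)^2}{v_{k-1}+y_k}\le\frac{b_{k-1}^2}{v_{k-1}}+\frac{\lambda^2}{y_k}.$$
Summation gives $\sum z_k^2/v_k\le\sum f(v_k)/2$. Since $\mathrm E\exp\{-\xi_k^2/(2v_k)\}=\exp\{-f(v_k)/2\}$, Markov's inequality yields
$$\psi_q(\lambda)\le\exp\Big\{-\frac14\sum_{k\le q}f(v_k)\Big\}=\exp\Big\{-\frac1{8\lambda^2}\sum_{k\le q}y_kf(v_k)^2\Big\}.$$

We have $2q\lambda^2=\sum y_kf(v_k)\le\int_0^{v_q}f$, so $v_q\to\infty$. Also $y_k\le2\lambda^2(1+v_k)$, so the mesh tends to zero on bounded intervals. By (S3), the last sum has lower limit at least $\pi^2/3$. ∎

*Proof of Theorem 1(b).* Start at $\lambda b_0=a'>1/2$, and fix $a\in(1/2,a')$. The walk in Lemma 1(ii) has positive drift, so the reserve survives with probability tending to one.

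Next start at $\lambda b_0=a<1/2$. Fix $a'\in(a,1/2)$ and $t\in(2a',1)$. For small $\lambda$, as long as the earlier levels $\lambda b_i$ are at most $a'$, (S2) gives
$$(\lambda b_k)^2\le a^2+\lambda^2\sum_{i\le k}(t-\xi_i^2).$$
This walk has negative drift and a finite supremum. With probability tending to one, the right side stays below $a'^2$ and is negative at $k=q$, so ruin occurs. Lemma 1(i) completes the proof. ∎

### S2. Lemmas on the row problem

Fix $j$, and put $r=j-1$. Stack the matrices $W^{-1/2}Y_i$, and let $X_k\in\mathbb R^N$ be the column for time $j-k$. The matrix $X=(X_0,\ldots,X_r)$ has independent $N(0,\Gamma)$ rows, with $\underline\sigma I\preceq\Gamma\preceq\bar\sigma I$. Let $\mathcal F_k$ be generated by $X_0,\ldots,X_k$.

Index coefficients by lag, and let $p$ ignore coordinate zero. With $M=I_n\otimes(W^{1/2}VW^{1/2})$, problem (2.1) minimizes
$$\Phi(\beta)=-N\log\beta_0+\tfrac12e^{\mathrm T}Me+\lambda N^{1/2}p(\beta),\qquad e=X\beta.$$
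The *$k$-restricted problem* adds the constraint that $\beta_l=0$ for $l>k$. Denote its residual by $e^{(k)}$. If $M=I$ and $\lambda$ is nonrandom, then $e^{(k)}$ is $\mathcal F_k$-measurable.

**Lemma 3.** *The full and restricted problems have unique minimizers, whose residuals satisfy $0<e^{\mathrm T}Me\le N$. At the full minimizer,*
$$-N^{-1/2}X_{1:r}^{\mathrm T}Me=\lambda g\quad\text{for some }g\in\partial p(\widehat\beta)\subseteq\mathcal B_r.\tag{S4}$$
*For $k<r$, consider the event*
$$N^{-1/2}X_{k+1:r}^{\mathrm T}Me^{(k)}\in\lambda\mathcal B_{r-k}.\tag{S5}$$
*It is implied by $\widehat d_j=k$, and it implies $\widehat d_j\le k$.*

*Proof.* A minimizer exists because $\|X\beta\|+p(\beta)$ is a norm. For uniqueness we argue as in Jenatton, Audibert and Bach (2011). By strict convexity, two minimizers share $\beta_0$ and $e$. Hence $p$ is constant on the segment joining them, and its summand $\|\beta_{1:r}\|$ is affine there. The two vectors $\beta_{1:r}$ thus lie on one ray. They have the same value of $p$, so they coincide.

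Differentiation in $\beta_0$ gives $X_0^{\mathrm T}Me=N/\beta_0$, so $e\ne0$. Differentiation of $\Phi(t\beta)$ at $t=1$ gives $e^{\mathrm T}Me=N-\lambda N^{1/2}p(\beta)$. Equation (S4) is the optimality condition in the other coordinates.

If $\widehat d_j=k$, then $e=e^{(k)}$. The first $k$ summands of $p$ are differentiable at $\widehat\beta$, with gradients vanishing beyond lag $k$. The remaining summands contribute $\mathcal B_{r-k}$, which gives (S5). Conversely, (S5) extends the subgradient of the restricted minimizer to one satisfying (S4). ∎

**Lemma 4.** *Let $e\ne0$ be $\mathcal F_k$-measurable, and let $k+q\le r$. For $\mu>0$,*
$$\mathrm{pr}\big(X_{k+1:k+q}^{\mathrm T}e/\|e\|\in\mu\mathcal B_q\big)\le\psi_q(\mu\underline\sigma^{-1/2}).$$

*Proof.* Given $\mathcal F_k$, the vector is normal. Its covariance is a Schur complement in a principal submatrix of $\Gamma$, and so is at least $\underline\sigma I$. It is therefore distributed as $\underline\sigma^{1/2}\xi$ plus an independent vector. By Anderson (1955), translating a symmetric convex set cannot increase its centered Gaussian measure. ∎

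Let $\beta^*$ be the true row. Then $\varepsilon=X\beta^*\sim N(0,I_N)$ is independent of $X_{1:r}$. Define
$$\theta=N^{1/2}\beta^*,\qquad u=N^{1/2}(\beta-\beta^*),\qquad w=N^{-1/2}Xu=e-\varepsilon.$$
Define the score $z$ by
$$z_0=N^{1/2}/\beta_0^*-N^{-1/2}X_0^{\mathrm T}\varepsilon,\qquad z_k=-N^{-1/2}X_k^{\mathrm T}\varepsilon\quad(k\ge1).$$
With $\phi(x)=x-\log(1+x)\ge0$, expansion gives
$$\Phi(\beta)-\Phi(\beta^*)=N\phi(u_0/\theta_0)+\tfrac12w^{\mathrm T}Mw+\varepsilon^{\mathrm T}(M-I)w-z^{\mathrm T}u+\lambda\{p(\theta+u)-p(\theta)\}.\tag{S6}$$
Treating the first $d$ summands of $p$ by the triangle inequality gives
$$p(\theta+u)-p(\theta)\ge p(u)-2d\|u\|.\tag{S7}$$

Put $\zeta=\max(1,|z_0|,\max_kk^{-1/2}\|z_{1:k}\|)$. Lemma 1, with $\mu$ in place of $\lambda$ and $a=a'=\zeta^2/2$, shows that $\mathrm{dist}(z_{1:r},\mu\mathcal B_r)\le\zeta^2/(2\mu)$. Hence, for all $\mu>0$ and all $u$,
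$$|z^{\mathrm T}u|\le\{\zeta+\zeta^2/(2\mu)\}\|u\|+\mu p(u).\tag{S8}$$
This inequality is deterministic and holds for any vector $z$ with its own $\zeta$.

For a centered normal vector $x$ with covariance at most $\tau I$, Gaussian concentration gives
$$\mathrm{pr}\{\|x_{1:k}\|>(\tau k)^{1/2}(1+t)\}\le\exp(-kt^2/2),$$
which is summable in $k$. The vector $z_{1:r}$ is such a vector multiplied by the independent factor $N^{-1/2}\|\varepsilon\|$. Also, $z_0$ is a normalized sum of independent centered subexponential variables. Consequently, uniformly in $r$,
$$\mathrm E\zeta^4\le C,\qquad\mathrm{pr}(\zeta^2>Ct)\le C\exp(-t)\quad(1\le t\le N).\tag{S9}$$

We use the following matrix deviation inequality (Liaw et al., 2017). Let $G$ have $N$ independent standard normal rows, and let $\mathcal T$ be bounded. With probability at least $1-2\exp(-t^2)$,
$$\sup_{x\in\mathcal T}\big|\|Gx\|-N^{1/2}\|x\|\big|\le C\Big(\mathrm E\sup_{x\in\mathcal T}|\xi^{\mathrm T}x|+t\sup_{x\in\mathcal T}\|x\|\Big).$$
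For $m\ge1$, take $\mathcal T=\Gamma^{1/2}\{u:\|u\|\le1,\ p(u)\le m\}$. Applying (S8) to $\Gamma^{1/2}\xi$ with $\mu=m^{-1/2}$ bounds the expectation by $Cm^{1/2}$. By homogeneity, with probability at least $1-2\exp(-m)$,
$$\big|\|w\|-\|\Gamma^{1/2}u\|\big|\le C(m/N)^{1/2}\{\|u\|+p(u)/m\}\quad\text{for all }u.\tag{S10}$$

**Lemma 5.** *Suppose that (S10) holds with $1\le m\le cN$, for a sufficiently small $c$, and that $\|\varepsilon\|^2\le2N$. Let $N\delta(V)^2\le1$ and $d+\zeta^2/\lambda^2\le m$. Then every $\beta$ with $\Phi(\beta)\le\Phi(\beta^*)$ satisfies*
$$p(u)\le6m(\|u\|+1),\qquad\|u\|\le C(\lambda d+\zeta^2/\lambda),$$
$$\big|\|w\|-\|\Gamma^{1/2}u\|\big|\le C(m/N)^{1/2}(\|u\|+1).$$

*Proof.* We have $\delta(V)\le1/4$ and $|\varepsilon^{\mathrm T}(M-I)w|\le2^{1/2}\|w\|\le\|w\|^2/8+4$. Put $A=3(\lambda d+\zeta^2/\lambda)\ge6$. Equations (S6)–(S8), with $\mu=\lambda/2$, give
$$\tfrac14\|w\|^2+\tfrac\lambda2p(u)\le A(\|u\|+1).$$
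This proves the bound on $p(u)$, and (S10) then proves the last bound. If $\|u\|\ge1$, the last bound gives $\|w\|\ge c\|u\|$, and hence $\|u\|\le CA$. If $\|u\|<1$, this is immediate. ∎

### S3. Proof of Theorem 2

(a) Choose $m=o(N)$ with $m/(d+\lambda^{-2})\to\infty$. By (S9), Lemma 5 applies with probability tending to one and gives $\|\widehat u\|^2=O_p(\rho)$.

For the whole matrix, also require $m/\{(d+\lambda^{-2})\log J\}\to\infty$. By a union bound, Lemma 5 applies to all rows with probability tending to one. Then
$$N\|\widehat L-L\|_F^2\le C\sum_{j\le J}(\lambda^2d^2+\zeta_j^4/\lambda^2)=O_p(J\rho),$$
by (S9) and Markov's inequality.

(b) We compare the error with the distance from the score to the scaled subdifferential, as Oymak and Hassibi (2016) do for denoising. Let $u^\circ$ minimize
$$Q(u)=\tfrac12\|u\|^2-z^{\mathrm T}u+\lambda\Big(s^{\mathrm T}u_{1:d}+\sum_{k>d}\|u_{k:r}\|\Big).$$
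The expression in parentheses is the support function of $\mathcal C=\{0\}\times\{s\}\times\mathcal B_{r-d}$. Thus $u^\circ$ is $z$ minus its projection onto $\lambda\mathcal C$, and
$$\|u^\circ\|^2=z_0^2+\|z_{1:d}-\lambda s\|^2+\mathrm{dist}^2(z_{d+1:r},\lambda\mathcal B_{r-d}).$$
Under (C2), $z_{1:r}$ is a standard normal vector times an independent factor $1+o_p(1)$. Since $\rho\ge2d\to\infty$, Theorem 1(b) gives
$$\|u^\circ\|^2=d+\lambda^2\gamma^2+(4\lambda^2)^{-1}+o_p(\rho).$$

It remains to show that $\|\widehat u-u^\circ\|^2=o_p(\rho)$. The support function is at least $p(u)-2d\|u\|$. Hence $Q(u^\circ)\le0$ and (S8) give $p(u^\circ)\le6m\|u^\circ\|$ with probability tending to one. By (S10), Lemma 5 and (C2), we have $\|w\|^2=\|u\|^2+o_p(\rho)$ at both $u^\circ$ and $\widehat u$.

By (S6),
$$\Phi(\beta)-\Phi(\beta^*)-Q(u)=N\phi(u_0/\theta_0)+\tfrac12(\|w\|^2-\|u\|^2)+\lambda D(u),$$
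where $D(u)$ is the error in linearizing the first $d$ summands of $p$ at $\theta$. Convexity and the inequality $(a^2+x)^{1/2}\le a+x/(2a)$ give
$$0\le D(u)\le d\|u\|^2/(2|\theta_d|).$$

At $u^\circ$ we have $N\phi(z_0/\theta_0)=O_p(1)$, and the signal condition gives $\lambda D(u^\circ)=o_p(\rho)$. At $\widehat u$ the corresponding terms are nonnegative. Optimality of $\widehat u$ therefore yields $Q(\widehat u)\le Q(u^\circ)+o_p(\rho)$. Strong convexity of $Q$ completes the proof. ∎

### S4. Proof of Theorem 3

(a) Since $d\le\rho/2$, Lemma 5 gives $\|\widehat w\|^2=O_p(\rho)=o_p(N)$. Hence $N^{-1/2}\|\widehat e\|\to1$ in probability.

Fix $t<1$ with $t^2>1-\eta$, and put $\mu=\lambda/(t\underline\sigma^{1/2})$. By Lemmas 3 and 4, for $k<r$,
$$\mathrm{pr}(\widehat d_j=k,\ \|\widehat e\|\ge tN^{1/2})\le\psi_{r-k}(\mu).$$
Let $T=\exp\{(1-\eta)c_*\underline\sigma/\lambda^2\}$ and $q=\lceil\mu^{-3}\rceil$. The sum of these probabilities over $k<\min(r,T)$ is at most
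$$\sum_{i\le q}\psi_i(\mu)+(T+1)\psi_q(\mu)\le3\mu+q(4\mu)^4+(T+1)\psi_q(\mu).$$
This tends to zero by Theorem 1(a).

(b) Put $T=\exp\{(1+\eta)c_*/\lambda^2\}$. We may assume that $r>d_j+T$. Take $H$ from Lemma 2 with $\eta/2$ in place of $\eta$, and let $k_i=d_j+iH$. For $0\le i<\lfloor T/H\rfloor$, define
$$\xi^{(i)}=X_{k_i+1:r}^{\mathrm T}e^{(k_i)}/\|e^{(k_i)}\|.$$
The column $X_0$ is a function of $\varepsilon$ and $X_{1:d_j}$. Under (C2), $\xi^{(i)}$ is therefore standard normal given $\mathcal F_{k_i}$.

Call trial $i$ successful if the reserve driven by $\xi^{(i)}$, started at zero, survives $H$ steps with $\lambda b_H\ge2$. This event belongs to $\mathcal F_{k_{i+1}}$. Given $\mathcal F_{k_i}$, it has probability at least $\exp\{-(1+\eta/2)c_*/\lambda^2\}$. Some trial therefore succeeds with probability tending to one.

Given $\mathcal F_{k_{i+1}}$, the remaining coordinates of $\xi^{(i)}$ are still independent standard normal variables. By Lemma 2, the reserve of the first successful trial survives to the end with conditional probability $1-o(1)$. Then $\xi^{(i)}\in\lambda\mathcal B_{r-k_i}$. Since $\|e^{(k_i)}\|\le N^{1/2}$, (S5) holds, and $\widehat d_j\le k_i\le d_j+T$. ∎

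### S5. Proof of Theorem 4

Here $u,w,e$ refer to the minimizer at $(\lambda,V)$, so $\Delta_j=\|\Gamma^{1/2}u\|^2$. We work on events that do not depend on $(\lambda,V)$ and whose probabilities tend to one. We use the standard fact that the singular values of an $a\times b$ standard normal matrix, $a\le b$, lie within $a^{1/2}+t$ of $b^{1/2}$ with probability at least $1-2\exp(-t^2/2)$.

Lemma 3 gives $\|e\|\le2N^{1/2}$. Together with (S4), this gives
$$\|(M-I)e\|=o(d^{-1/2}),\qquad z_{1:r}-\lambda g=N^{-1/2}X_{1:r}^{\mathrm T}\{w+(M-I)e\}.\tag{S11}$$

*Step 1: if $\lambda<1/d$, then $\Delta_j>B$.* Let $q_1=\lfloor c_1d^2\rfloor$ for a small constant $c_1$. We have
$$\|z_{1:q_1}\|\ge(\underline\sigma q_1)^{1/2}/2,\qquad\|X_{1:q_1}\|\le CN^{1/2},\qquad\lambda\|g_{1:q_1}\|\le q_1/d.$$
Thus (S11) gives $\|w\|\ge cd$. Since $B=o(d^2)$, it suffices to prove that $\|w\|\le C\|u\|$.

If $r\le4N$, this follows from $\|X\|\le CN^{1/2}$. Otherwise, all $N$ singular values of $X_{1:4N}$ are at least $cN^{1/2}$. There is then a vector $\widetilde u$ supported on lags $0,\ldots,4N$ with
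$$\widetilde u_0=u_0,\qquad X\widetilde u=Xu,\qquad\|\widetilde u\|\le C(\|u\|+\|w\|).$$
Optimality gives $p(\theta+u)\le p(\theta+\widetilde u)$. By (S7),
$$p(u)\le2d\|u\|+p(\widetilde u)\le CN(\|u\|+\|w\|).$$
Now (S10), with $m$ a sufficiently large multiple of $N$, gives $\|w\|\le C\|u\|+\|w\|/2$, as required.

From now on, let $\lambda\ge1/d$ and $\Delta_j\le B$. Take $m=\min(d^3,dN^{1/2})$, so that $m/d^2\to\infty$ and $m=o(N)$. On the event $d+\zeta^2d^2\le m$, Lemma 5 applies to all such $(\lambda,V)$. It gives $\|w\|\le\{1+o(1)\}B^{1/2}$.

*Step 2: $\lambda$ must be small.* This is a large-signal bias argument in the sense of Bellec (2018). Since $\|u\|\le(\tau B)^{1/2}=o(|\theta_d|)$, we have $\widehat d_j\ge d$. Comparing the gradients of the first $d$ summands of $p$ gives
$$\|g_{1:d}-s\|\le2d\|u\|/|\theta_d|=o(d).$$
Take the inner product of the first $d$ coordinates of (S11) with the nonrandom unit vector $s/\gamma$. We have $s^{\mathrm T}z_{1:d}/\gamma=O_p(1)$ and $\|X_{1:d}s/\gamma\|^2\le\{1+o_p(1)\}N\bar\sigma$. Hence
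$$\lambda\{\gamma-o(d)\}\le\{1+o_p(1)\}(\bar\sigma B)^{1/2}.$$
Fix $t>1$ with $t^{-4}>1-\eta$. It follows that
$$\lambda\le\lambda_0:=t(\bar\sigma B)^{1/2}/\gamma.$$
The assumptions give $\lambda_0\ge cd^{-1/2}$ and $\lambda_0^2\log d\to0$.

*Step 3: reduction to a grid.* Let $\Lambda$ be a nonrandom $d^{-7}$-net of $[1/d,\lambda_0]$ with at most $d^7$ points. Choose $\lambda'\in\Lambda$ nearest to $\lambda$, and put $k=\widehat d_j$. Let $u',e'$ belong to the $k$-restricted minimizer with tuning $\lambda'$ and $M=I$.

Since $k\ge d$, the true row is feasible, and Lemma 5 applies to this minimizer too. As $\zeta^2\le d$, it gives $p(u)+p(u')\le Cd^5$. The two solutions minimize their objectives over the same restricted set. Adding their variational inequalities gives
$$(Me-e')^{\mathrm T}(e-e')\le|\lambda-\lambda'|\{p(u)+p(u')\}\le Cd^{-2}.$$
Therefore $\|e-e'\|\le\|(M-I)e\|+C/d$. By (S11),
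$$\|Me-e'\|=o(\lambda_0),\qquad\|e'\|=\{1+o_p(1)\}N^{1/2}.\tag{S12}$$

*Step 4: a union bound.* Put
$$T=\min[\,j/2,\ \exp\{(1-\eta)c_*\gamma^2/(\kappa B)\}\,],\qquad q=\lfloor d^{3/2}\rfloor.$$
For large $d$, every $k<T$ satisfies $k+q\le r$. Since $\log T=O(d)=o(N)$, we have $\|X_{k+1:k+q}\|\le CN^{1/2}$ for all these $k$, with probability tending to one.

Suppose that $\widehat d_j=k<T$. The set $\mathcal B_q$ contains the Euclidean unit ball, so (S5) and (S12) imply that
$$X_{k+1:k+q}^{\mathrm T}e'/\|e'\|\in t\lambda_0\mathcal B_q.\tag{S13}$$
For each fixed pair $(k,\lambda')$, the vector $e'$ is $\mathcal F_k$-measurable. Also $q\lambda_0^2\to\infty$. By Lemma 4 and Theorem 1(a), the probability that (S13) holds for some pair is at most
$$(T+1)d^7\exp\Big[-\{1+o(1)\}\frac{c_*\gamma^2}{t^4\kappa B}\Big].$$
This tends to zero, because $t^{-4}>1-\eta$ and $\log d=o(\gamma^2/B)$. ∎

## References

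Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society 6*, 170–176.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bien, J., F. Bunea, and L. Xiao (2016). Convex banding of the covariance matrix. *Journal of the American Statistical Association 111*, 834–845.

Haris, A., A. Shojaie, and N. Simon (2019). Nonparametric regression with adaptive truncation via a convex hierarchical penalty. *Biometrika 106*, 87–107.

Jenatton, R., J.-Y. Audibert, and F. Bach (2011). Structured variable selection with sparsity-inducing norms. *Journal of Machine Learning Research 12*, 2777–2824.

Jenatton, R., J. Mairal, G. Obozinski, and F. Bach (2011). Proximal methods for hierarchical sparse coding. *Journal of Machine Learning Research 12*, 2297–2334.

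Leng, C., Y. Lin, and G. Wahba (2006). A note on the lasso and related procedures in model selection. *Statistica Sinica 16*, 1273–1284.

Liang, C., W. Ma, and Y. Ma. Adaptive block banding precision matrix estimation for multivariate longitudinal data. *Statistica Sinica*, preprint SS-2023-0131, doi:10.5705/ss.202023.0131.

Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, 277–299. Springer.

Meinshausen, N. and P. Bühlmann (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics 34*, 1436–1462.

Nicholson, W. B., I. Wilms, J. Bien, and D. S. Matteson (2020). High dimensional forecasting via interpretable vector autoregression. *Journal of Machine Learning Research 21*(166), 1–52.

Oymak, S. and B. Hassibi (2016). Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics 16*, 965–1029.

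Yan, X. and J. Bien (2017). Hierarchical sparse modeling: A choice of two group lasso formulations. *Statistical Science 32*, 531–560.

Yu, G. and J. Bien (2017). Learning local dependence in ordered data. *Journal of Machine Learning Research 18*(42), 1–60.

Zhao, P., G. Rocha, and B. Yu (2009). The composite absolute penalties family for grouped and hierarchical variable selection. *Annals of Statistics 37*, 3468–3497.
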